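\documentclass[11pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rpd}{\operatorname{RPD}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand\epsilon{\varepsilon}
\newcommand\abs[1]{\lvert #1\rvert}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Universality of Random Polytope Descriptors in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take $m\ge(2+\eta)d$ uniformly random directions in $\RR^d$, where $\eta>0$ is fixed and $d\to\infty$.
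Call a simple polytope small if it is given by at most $d^{1/14}$ facet inequalities with integer coefficients of at most $d^{1/14}$ bits.
We show that, with high probability, every small polytope is the descriptor of some data set depending on the directions, up to a product with a tiny simplex and a tiny perturbation.
If $m=O(d)$, it is also a face of the descriptor of the unit sphere, up to similarity and a tiny perturbation.
Consequently, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the vertex barycenters of such descriptors and such faces cannot be approximated efficiently to within any fixed fraction less than one half of the diameter.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to delimit the computational advantages of the \emph{random polytope descriptors} of Joswig, Kaluba and Ruff \cite{JKR}.
In its basic form, such a descriptor $D_Y(X)$ encloses a data set $X\subset\RR^d$ by its supporting halfspaces in a set $Y$ of $m$ uniformly random directions.
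We show that these polytopes can imitate any rational simple polytope, as soon as $d$ is a fixed power of its coding length.

Some context is needed first.
For fixed $d$ and large rotationally invariant samples, the descriptors are compared in \cite{JKR} with Borgwardt's random polytope $Z(Y)=D_Y(\Sph^{d-1})$, which serves as the model of a benign polytope.
The main theoretical result there, \cite[Corollary~2.5]{JKR}, is a fast approximation of the vertex barycenter, for fixed $d$ and data on a sphere.
This is set against the difficulty of that task for general polytopes \cite{ET}.
It is also observed in \cite{JKR} that a prescribed polytope is a descriptor only for a null set of directions.
So one may hope that random facet normals as such keep the hard polytopes out, and that the barycenter of a descriptor can be approximated in time polynomial in $d$ and $m$, for all data.

We refute this hope, in three steps.
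Let $m\ge(2+\eta)d$, and let $P$ range over the simple polytopes with at most $d^{1/14}$ facets and integer coefficients of at most $d^{1/14}$ bits.
First, if $m=O(d)$, then with high probability the single polytope $Z(Y)$ has an almost similar copy of \emph{every} such $P$ among its faces.
Here neither the normals nor the offsets are chosen.
Secondly, with high probability every such $P$, times a tiny simplex, is almost congruent to $D_Y(X)$ for some $X$ depending on $Y$.
The constant $2$ is optimal here, since below it descriptors are typically unbounded.
Thirdly, suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and that $m$ is polynomial in $d$.
Then, for typical $Y$ and fixed $\gamma>0$, no efficient algorithm locates the vertex barycenter of $D_Y(X)$, for all $X$, to within $\frac12-\gamma$ times the diameter.
This holds even with unlimited preprocessing of $Y$, and for $m=O(d)$ it also holds for the faces of $Z(Y)$.

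Work on random polytopes with $m$ proportional to $d$ has mostly concerned face numbers and neighborliness; see Donoho and Tanner \cite{DT}.
Closest to our results are those of Rademacher and Shu \cite{RS}.
They show that Gaussian polytopes in this regime have exponentially many facets, and they use such an abundance of choices to find exponentially ill-conditioned configurations.
We build on that principle, but we prescribe an entire polytope instead of one near-dependence, and we obtain all small polytopes at once.
Universality of faces is known for structured families, such as traveling salesman polytopes \cite{BS}.
As for complexity, Elbassioni and Tiwary \cite{ET} proved that the vertex barycenter is \#P-hard to compute, and NP-hard to approximate for unbounded polyhedra.
Khachiyan \cite{Kha} and Guo and Jerrum \cite{GJ,GJ2} proved that counting vertices approximately is NP-hard, and we borrow their idea of multiplying the vertices near good solutions.
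All of these reductions design the constraint matrix, whereas ours has to work with a random one.

Section~\ref{sec:tools} collects the tools.
The central one is Proposition~\ref{prp:dense}, which says that a Gaussian image of an exponentially large separated set is extremely dense.
Section~\ref{sec:universal} contains the two universality results, Theorems~\ref{thm:faces} and~\ref{thm:descriptors}.
The lower bound is Corollary~\ref{cor:hard} in Section~\ref{sec:barycenters}.
We end with some open questions.

\section{Polytopes, Projections, and Bases}
\label{sec:tools}

Throughout, $d$ is large, and \emph{with high probability} refers to $d\to\infty$.
We put
\[
  s:=\lfloor d^{1/14}\rfloor\,,\qquad \epsilon:=2^{-s^3}\,,\qquad \tau:=\sqrt{\epsilon}\enspace.
\]
The letters $c,C$ denote positive constants, which may change from line to line and depend only on parameters declared fixed.
We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, and $\norm{\cdot}_F$ for the Frobenius norm.
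A \emph{Gaussian} vector or matrix has independent $N(0,1)$ entries.
The submatrix of $M$ with rows indexed by $J$ is $M_J$.

\subsection{Descriptors and small polytopes}
For a finite set $Y$ of directions, also read as the rows of a matrix, let
\[
  D_Y(X):=\Bigl\{v\in\RR^d \Bigm| \ip{v}{y}\le\sup_{x\in X}\ip{x}{y}\text{ for }y\in Y\Bigr\}\enspace.
\]
The descriptor $\rpd_{m,\ell}(X)$ of \cite{JKR} uses $m$ independent uniform directions in $\Sph^{d-1}$, and the $\ell$-th largest scalar product in place of the supremum.
We abbreviate $Z(Y):=\{v\mid Yv\le\mathbf 1\}$.

\begin{dfn}
A system $A\zeta\le b$ in $k\ge1$ variables is \emph{nondegenerate} if its solution set $P$ is nonempty and bounded, and no point of $P$ is tight for more than $k$ inequalities.
It is \emph{small} if, in addition, it has at most $s$ rows, and all its coefficients are integers of absolute value at most $2^s$.
\end{dfn}

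In that case $P$ is a simple $k$-polytope, and $k<s$.
Conversely, the facet description of a full-dimensional simple polytope is nondegenerate.
Adding inequalities $0\le1$, we always assume that a small system has exactly $s$ rows.
Let $\Delta_p$ be the simplex in $\RR^p$ given by $u\ge0$ and $\sum u_i\le1$.

\begin{lmm}\label{lem:stable}
Consider a small system, or its product with the system of $\Delta_p$, where $p\le d$.
Change each coefficient, on both sides, by at most $\epsilon^{1/3}$.
Then the new system is nondegenerate, its vertices have the same sets of tight inequalities as before, and each vertex moves by at most $\epsilon^{1/4}$.
\end{lmm}

\begin{proof}
By Cramer's rule there is $\kappa=2^{O(s^2)}$ which bounds the size of the system, its coefficients, the norms of the vertices, the norms of the inverse basis matrices, and the reciprocals of the nonzero slacks at the vertices.
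This includes the product, whose basis matrices are block diagonal.
So the perturbation moves the solution of each feasible basis, and each of its slacks, by at most $\kappa^{O(1)}\epsilon^{1/3}\le\epsilon^{1/4}<1/\kappa$.
Each old vertex thus yields a new vertex with the same tight inequalities.
Every edge at such a new vertex ends at the perturbation of an old neighbor.
The graph of a pointed polyhedron is connected, so there are no further vertices and no unbounded edges.
\end{proof}

\subsection{Gaussian images of separated sets}
Lueker \cite{Lue} proved that the subset sums of random numbers approximate every target in an interval exponentially well; see \cite{Bec} for vectors.
We need such a statement for families about which we know only that their members are far apart.
A finite set $\cM$ of $p\times q$ matrices is \emph{$\alpha$-separated} if
\[
  \norm{M}\le1/\alpha\quad\text{and}\quad\norm{(M-M')x}\ge\alpha\norm{x}
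\]
for all distinct $M,M'\in\cM$ and all $x\in\RR^q$.

\begin{prp}\label{prp:dense}
Fix $0<\alpha<1$, and let $q,r\le s$.
Let $\cM$ be an $\alpha$-separated set of at least $e^{\alpha d}$ matrices of size $p\times q$, and let $G$ be a Gaussian $r\times p$ matrix.
With probability $1-O(s^{-2})$, for every $r\times q$ matrix $U$ with $\norm{U}_F\le s^2$ there is $M\in\cM$ with $\norm{GM-U}_F\le\epsilon$.
\end{prp}

We start by averaging a Fourier transform over the projection, as in Kaufman's proof of Marstrand's theorem \cite{Kau}.
The resulting decay is so fast that the smoothed image behaves like an analytic function, which cannot vanish on a ball.

\begin{proof}
Identify the $r\times q$ matrices with the Euclidean space $\RR^N$, where $N=qr\le s^2$.
Let $\nu$ be the distribution of $GM$ for uniform $M\in\cM$, and let $\hat\nu(\xi)=\int e^{i\ip{\xi}{x}}\,d\nu(x)$.
For $M\ne M'$ the variable $\ip{\xi}{G(M-M')}$ is centered normal, with variance $\norm{(M-M')\xi^\top}_F^2\ge\alpha^2\norm{\xi}^2$.
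Hence $\EE\abs{\hat\nu(\xi)}^2\le e^{-\alpha d}+e^{-\alpha^2\norm{\xi}^2/2}$, and so
\begin{equation}\label{eq:fourier}
  \EE\abs{\hat\nu(\xi)}\ \le\ e^{-\alpha d/2}+e^{-\alpha^2\norm{\xi}^2/4}\enspace.
\end{equation}

Let $a=\epsilon/(2s)$ and $\varphi(x)=\prod_j a^{-1}\max(0,1-\abs{x_j}/a)$.
This probability density is supported in the ball of radius $\epsilon/2$.
It satisfies $0\le\hat\varphi\le1$ and $(2\pi)^{-N}\int\hat\varphi=a^{-N}=e^{O(s^5)}$.
The probability density $F=\nu*\varphi$ can be written as
\[
  F(x)=\int e^{-i\ip{\xi}{x}}\omega(\xi)\,d\xi\,,\qquad\text{where }\omega=(2\pi)^{-N}\hat\nu\hat\varphi\enspace.
\]
From \eqref{eq:fourier} and $d\ge s^{14}$ we get
\[
  \EE\int\abs{\omega}\le1+\alpha^{-N}\qquad\text{and}\qquad
  \EE\int_{\norm{\xi}>s^7}\abs{\omega}\le e^{-\alpha^2s^{14}/5}\enspace.
\]
Moreover, $\EE\int\norm{x}^2d\nu\le s^2/\alpha^2$.
By Markov's inequality, with probability $1-O(s^{-2})$,
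\begin{equation}\label{eq:event}
  \int\abs{\omega}\le e^{s^3},\quad
  \int_{\norm{\xi}>s^7}\abs{\omega}\le\theta:=e^{-\alpha^2s^{14}/6},\quad
  \nu\{\norm{x}\le s^2\}\ge\tfrac12\enspace.
\end{equation}

Assume \eqref{eq:event}.
The ball of radius $s^2+1$ carries at least half the mass of $F$, and its volume is at most $(2s^2+2)^{s^2}$.
So it contains a point $x_0$ with $F(x_0)\ge e^{-s^3}$.
Suppose that $U$ violates the claim.
Then $F$ vanishes on the ball of radius $\epsilon/2$ about $U$.
Put $L=\norm{x_0-U}$, so that $\epsilon/2<L\le3s^2$, and let $f(t)=F(U+t(x_0-U)/L)$.
Restricting the Fourier integral to $\norm{\xi}\le s^7$ gives a real function $f_1$ with
\[
  \abs{f-f_1}\le\theta\qquad\text{and}\qquad\abs{f_1^{(j)}}\le e^{s^3}s^{7j}\quad\text{for all }j\enspace.
\]
Interpolate $f_1$ at the $J=s^{10}$ nodes $j\epsilon/(2J)$, for $1\le j\le J$.
At these nodes $f$ vanishes, so $\abs{f_1}\le\theta$.
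Each Lagrange basis polynomial has absolute value at most $(2JL/\epsilon)^J=e^{O(s^{13})}$ at $L$.
The remainder formula now gives
\[
  F(x_0)=f(L)\ \le\ \theta+J\theta e^{O(s^{13})}+e^{s^3}\frac{(s^7L)^J}{J!}
  \ \le\ e^{-cs^{14}}+e^{s^3}\Bigl(\frac{3e}{s}\Bigr)^{s^{10}}\enspace.
\]
This is less than $e^{-s^3}$, a contradiction.
\end{proof}

\subsection{Submatrices and regular vertices}
Our separated sets come from bases of linear programs.
The following standard estimate turns combinatorial distance between bases into geometric distance.

\begin{lmm}\label{lem:sub}
Fix $0<\delta<1$ and $K$, and let $p\le m\le Kp$.
Let $\Gamma$ be a Gaussian $m\times p$ matrix, and let $Y$ have the rows $y_i=\Gamma_i/\norm{\Gamma_i}$.
With probability $1-O(e^{-cp})$ the following hold.
\begin{enumerate}
\item[(i)] $\sqrt p/2\le\norm{\Gamma_i}\le2\sqrt p$ for all $i$, and $\norm{\Gamma}\le C\sqrt p$, and $\norm{Y}\le C$.
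\item[(ii)] $\norm{\Gamma_J^\top\lambda}\ge c\sqrt p\,\norm{\lambda}$ for all $\abs J\le(1-\delta)p$ and $\lambda\in\RR^J$.
\item[(iii)] $\norm{Y_Jx-t\mathbf 1/\sqrt p}\ge c\norm{(x,t)}$ for all $\abs J\ge(1+\delta)p$ and $(x,t)\in\RR^{p+1}$.
\end{enumerate}
\end{lmm}

\begin{proof}
Part (i) is standard Gaussian concentration.
Let $\rho>0$ be a small constant; the constants $C$ below do not depend on it.

For a fixed unit vector $\lambda$ the vector $\Gamma_J^\top\lambda$ is Gaussian in $\RR^p$.
It has norm at most $2\rho\sqrt p$ with probability at most $(C\rho)^p$.
Given (i), it suffices to exclude this on a net of mesh $\rho/C$, which has at most $(C/\rho)^{\abs J}$ points.
Summing over $J$, the failure probability is at most $C^p\rho^{\delta p}\le e^{-p}$.
This proves (ii).

For (iii) fix a unit vector $(x,t)$.
If $\norm{x}$ is below a suitable constant, then (i) implies $\norm{Y_Jx-t\mathbf 1/\sqrt p}\ge1/2$.
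Otherwise the variables $\sqrt p\ip{y_i}{x}-t$ are independent with bounded densities.
So that norm is at most $2\rho$ with probability at most $(C\rho)^{\abs J}$.
A net with $(C/\rho)^{p+1}$ points finishes the proof as before.
\end{proof}

\begin{lmm}\label{lem:thin}
For fixed $c,K>0$ there is $\delta>0$ with the following property.
Among at least $e^{cd}$ subsets of equal size of a set with $m\le Kd$ elements, there are at least $e^{cd/2}$ such that any two satisfy $\abs{B\setminus B'}\ge3\delta d$.
\end{lmm}

\begin{proof}
Choose greedily.
Each choice excludes at most $\bigl(\sum_{j<3\delta d}\binom mj\bigr)^2$ sets, and this is at most $e^{cd/2}$ for small $\delta$.
\end{proof}

We also need our bases to be well conditioned.
Let $v$ be a vertex of $Z(Y)\subset\RR^p$, and let $B$ be its set of tight inequalities, which almost surely has $p$ elements.
We call $v$ \emph{regular} if $\norm{Y_B^{-1}}\le p^6$ and all other inequalities have slack at least $p^{-6}$ at $v$.

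\begin{lmm}\label{lem:lp}
Fix $\eta>0$ and $K$, and let $(2+\eta)p\le m\le Kp$.
Let $Y$ consist of $m$ independent uniform directions in $\Sph^{p-1}$, and let $z$ be an independent Gaussian vector.
With probability $1-O(1/p)$, the polyhedron $Z(Y)$ lies in the ball of radius $C\sqrt p$ about the origin, its vertex maximizing $z$ is regular, and the basis $B$ of that vertex satisfies
\[
  z=\sum_{i\in B}\lambda_iy_i\qquad\text{with }p^{-4}\le\lambda_i\le p^2\enspace.
\]
\end{lmm}

\begin{proof}
Let $\Gamma$ be as in Lemma~\ref{lem:sub}, and let $S_+$ be the set of nonnegative unit vectors in $\RR^m$.
Gordon's inequality \cite{Gor} says that, for a Gaussian vector $g\in\RR^m$,
\[
  \EE\min_{\norm x=1}\max_{u\in S_+}\ip{\Gamma x}{u}\ \ge\ \EE\max_{u\in S_+}\ip gu-\sqrt p\enspace.
\]
The right hand side equals $(1+o(1))\sqrt{m/2}-\sqrt p\ge c\sqrt p$.
The min-max is a $1$-Lipschitz function of $\Gamma$, so it is at least $c\sqrt p$ with probability $1-O(e^{-cp})$.
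Since $\sum u_i\le\sqrt m$, every unit vector $x$ then has $\ip{\Gamma_i}{x}\ge c$ for some $i$.
With $\norm{\Gamma_i}\le2\sqrt p$ this gives the bound on the radius.

Next we use Borgwardt's shadow bound \cite{Bor}: the orthogonal projection of $Z(Y)$ to a fixed plane has $O(p^2m^{1/(p-1)})$ vertices in expectation.
Here this is $O(p^2)$.
Let $z'$ be an independent copy of $z$, let $z_\vartheta=z\cos\vartheta+z'\sin\vartheta$, and let $\rho=p^{-4}$.
The process $(z_\vartheta)$ is stationary.
So the probability that $Z(Y)$ is bounded and the optimal vertex for $z_\vartheta$ changes during $0\le\vartheta\le\rho$ is $O(\rho p^2)$.

Let $w_i$, for $i\in B$, be the columns of $Y_B^{-1}$.
They are inner facet normals of the normal cone containing $z$, and $\lambda_i=\ip{w_i}{z}$.
Suppose that $\lambda_i\le\rho\norm{w_i}$ for some $i$.
With conditional probability greater than $1/7$ we have $\ip{w_i}{z'}<-\norm{w_i}$.
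Then $\ip{w_i}{z_\rho}<0$, because $\tan\rho>\rho$, and the optimal vertex has changed.
Therefore, with probability $1-O(p^{-2})$, we have $\lambda_i>\rho\norm{w_i}\ge\rho$ for all $i\in B$.
On the other hand, the optimal vertex $v$ satisfies $\sum\lambda_i=\ip zv\le Cp$, except with exponentially small probability.
This gives the bounds on $\lambda_i$, and $\norm{Y_B^{-1}}\le\sum\norm{w_i}\le Cp^5$.

Finally, if $j\notin B$, then $v$ is also the optimal vertex after deleting $y_j$.
The optimal vertex of the program without $y_j$, if there is one, is independent of $y_j$ and has norm at least one.
So its scalar product with $y_j$ has conditional density at most $\sqrt p$.
Hence some slack outside $B$ is below $p^{-6}$ with probability at most $m\sqrt p\,p^{-6}$.
\end{proof}

\section{Faces and Descriptors}
\label{sec:universal}

Both proofs in this section set $s$ directions aside.
We write these \emph{fresh} directions as $G_j/\norm{G_j}$, where the $G_j$ are the rows of a Gaussian $s\times d$ matrix $G$.
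With high probability $1\le\norm{G_j}\le2\sqrt d$ for all $j$.
The other directions are called \emph{old}.
They supply exponentially many separated subspaces, and on one of these the fresh inequalities turn into the prescribed system.

\subsection{The faces of the descriptor of the sphere}

\begin{thm}\label{thm:faces}
Fix $\eta>0$ and $K$, and let $(2+\eta)d\le m\le Kd$.
With high probability, a set $Y$ of $m$ independent uniform directions has the following property.
For every small system, with solution set $P\subset\RR^k$, the polytope $Z(Y)$ has a face
\[
  o+\tau\,TP'\enspace,
\]
where $o\in\RR^d$, the map $T:\RR^k\to\RR^d$ is a linear isometry, $P'$ is combinatorially equivalent to $P$, and corresponding vertices of $P$ and $P'$ are at distance at most $2^{-s}$.
The same holds for each polytope $\{x\mid Yx\le\beta\}$ with $\norm{\beta-\mathbf 1}_\infty\le2^{-d}$.
\end{thm}

\begin{proof}
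Let $Y'$ be the set of old directions.
We first show that $Z'=Z(Y')$ has at least $e^{cd}$ regular vertices, with high probability.
By Lemma~\ref{lem:lp} and Markov's inequality, we may assume that $Z'$ lies in the ball of radius $C\sqrt d$, and that a Gaussian objective $z$ is maximized at a regular vertex with conditional probability at least $3/4$.
Let $h$ be the support function of $Z'$.
By \v Sid\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
Hence $\vol Z'\ge(2/3)^m$.
Urysohn's inequality \cite{Sch}, with $\kappa_d$ the volume of the unit ball, gives
\[
  \EE_z\,h(z)\ \ge\ \EE\norm{z}\cdot(\vol Z'/\kappa_d)^{1/d}\ \ge\ c_1d
\]
for a constant $c_1>0$.
As $h$ is $C\sqrt d$-Lipschitz, $h(z)\ge c_1d/2$ with probability at least $3/4$.
So, with probability at least $1/2$, some regular vertex $v$ has $\ip zv\ge c_1d/2$.
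For any single vertex this has probability at most $e^{-cd}$, and the count follows.

By Lemma~\ref{lem:thin} we may keep $e^{cd}$ regular vertices $v_B$ whose bases satisfy $\abs{B\setminus B'}\ge3\delta d$.
Fix $k<s$.
For each $B$ choose $B^-\subset B$ with $d-k$ elements, and a linear isometry $T_B$ from $\RR^k$ onto $\ker Y_{B^-}$.
With $w_i$ the columns of $Y_B^{-1}$, put
\[
  o_B:=v_B-d^{-13}\sum_{i\in B\setminus B^-}w_i\enspace.
\]
At $o_B$ the inequalities in $B^-$ are tight, and by regularity all other old inequalities have slack at least $d^{-13}$.

We claim that the $d\times(k+1)$ matrices $M_B=(T_B\mid o_B/\sqrt d)$ are $c$-separated.
Their norms are bounded.
Let $x=M_B(\zeta,t)$ and $x'=M_{B'}(\zeta,t)$.
Then $\ip{y_i}{x}-t/\sqrt d$ vanishes for $i\in B^-$, and it equals $\ip{y_i}{x-x'}$ for $i\in (B')^-$.
The union of these two index sets has at least $(1+\delta)d$ elements.
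So Lemma~\ref{lem:sub}\,(i) and (iii) give $c\norm{(x,t)}\le C\norm{x-x'}$.
Together with $\norm\zeta\le\norm x+C\abs t$ this proves the claim.

The matrices $M_B$ are independent of $G$.
Hence the conclusion of Proposition~\ref{prp:dense} holds for all $k<s$ simultaneously, with probability $1-O(1/s)$.
Now let a small system $A\zeta\le b$ and offsets $\beta$ be given.
Let $U$ be the matrix with the rows
\[
  U_j=\Bigl(2^{-s}A_j\ \Bigm|\ \bigl(\beta_j\norm{G_j}-2^{-s}\tau b_j\bigr)/\sqrt d\Bigr)\enspace,
\]
where $\beta_j$ is the offset of the $j$-th fresh direction.
Then $\norm U_F\le s^2$.
The dependence of $U$ on $G$ does no harm, as the proposition covers all targets at once.
So there is $B$ with $\norm{GM_B-U}_F\le\epsilon$.

Put $T=T_B$ and $o=o_B+\sum_{i\in B^-}(\beta_i-1)w_i$, so that $\norm{o-o_B}\le d^72^{-d}$.
The inequalities of $Yx\le\beta$ indexed by $B^-$ are all tight precisely at the points $x=o+\tau T\zeta$.
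There the $j$-th fresh inequality reads
\[
  2^sG_jT\zeta\ \le\ 2^s\tau^{-1}\bigl(\beta_j\norm{G_j}-\ip{G_j}{o}\bigr)\enspace.
\]
Its coefficients differ from those of $A_j\zeta\le b_j$ by $O(2^s\sqrt d\,\tau)\le\epsilon^{1/3}$.
By Lemma~\ref{lem:stable} the fresh inequalities define a polytope $P'$ as in the claim.
On $P'$ we have $\tau\norm\zeta\le\tau2^{O(s^2)}=o(d^{-13})$.
So the old inequalities outside $B^-$ are strict on $o+\tau TP'$, and this set is a face.
\end{proof}

\begin{rem}
Fix $d$, $m$ and $\ell$, and sample $n$ points $X$ from $\Sph^{d-1}$ or from $N(0,I)$.
After a common rescaling, the offsets of $\rpd_{m,\ell}(X)$ tend to $1$ in probability as $n\to\infty$.
So Theorem~\ref{thm:faces} applies to the descriptors of sufficiently large samples from these two distributions, drawn independently of $Y$.
Dually, the theorem says that any given simplicial polytope is, with high probability, combinatorially a face figure of the convex hull of $Y$.
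\end{rem}

\subsection{Descriptors of prescribed shape}
Next we want the whole descriptor to look like $P$.
It is not enough to place the data in a face, since the halfspaces which define that face confine the descriptor from one side only.
Instead we find $d-k+1$ directions which are almost positively dependent.
They cut out a thin tube around a $k$-dimensional subspace.

\begin{thm}\label{thm:descriptors}
Fix $\eta>0$, and let $m\ge(2+\eta)d$.
With high probability, a set $Y$ of $m$ independent uniform directions has the following property.
For every small system $A\zeta\le b$, with solution set $P\subset\RR^k$, there are a set $X$ of at most $m$ points and a linear isometry $T:\RR^k\to\RR^d$ such that $D_Y(X)$ is combinatorially equivalent to $P\times\Delta_{d-k}$, and the vertices corresponding to a vertex $v$ of $P$ are at distance at most $2^{-s}$ from $Tv$.

Moreover, $D_Y(X)$ is given by a system $A'x\le(b,0,\dots,0,1)$, where $A'$ and $T$ depend only on $Y$ and $A$.
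The rows of $A'$ are directions from $Y$ multiplied by factors in $[1,1/\epsilon]$.
All this remains true if the directions and the factors are rounded to $d$ binary places.
\end{thm}

\begin{proof}
It suffices to find a system $A'x\le(b,0,\dots,0,1)$ whose solution set $Q$ has the stated shape.
Indeed, let $X$ consist of one maximizer over $Q$ for each $y\in Y$.
Then $Q\subseteq D_Y(X)$, and equality holds because $Y$ contains the normals of a description of $Q$.
In particular, we may ignore surplus directions and assume $m=\lceil(2+\eta)d\rceil$.
We fix $k<s$ and show that the failure probability is $O(s^{-2})$.

Let the old directions come from Gaussian vectors $\Gamma_0,\dots,\Gamma_{m'}$, where $m'=m-s-1$.
Put $p=d-k$, and split $\Gamma_i=(g_i,h_i)\in\RR^k\times\RR^p$.
Let $H$ be the matrix with the rows $h_i$.
Call a $p$-subset $B\subset\{1,\dots,m'\}$ \emph{good} if $\norm{H_B^{-1}}\le d^6$ and
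\[
  h_0+\sum_{i\in B}\mu_ih_i=0\qquad\text{with }d^{-6}\le\mu_i\le d^6\enspace.
\]

\emph{Step 1: there are many good sets.}
Let $R\subset\{1,\dots,m'\}$ have $\lceil(2+\eta/2)d\rceil$ elements.
Apply Lemma~\ref{lem:lp} to the directions of the $h_i$ for $i\in R$, and to $z=-h_0$.
With Lemma~\ref{lem:sub}\,(i) this shows that $R$ contains a good set with probability $1-O(1/d)$.
By Markov's inequality, with probability $1-O(1/d)$ at least half of all $R$ contain a good set.
A single $B$ lies in a fraction of at most $(\abs R/m')^p\le e^{-cd}$ of them.
So there are exponentially many good sets.
By Lemma~\ref{lem:thin} we keep $e^{cd}$ of them with $\abs{B\setminus B'}\ge3\delta d$.
This family depends only on $H$.

\emph{Step 2: many of them are almost dependent in $\RR^d$.}
Let $\lambda^B\in\RR^{m'+1}$ be the unit vector, supported on $\{0\}\cup B$, which is a positive multiple of $(1,\mu)$.
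For $B\neq B'$ the set $J=\{0\}\cup(B\cap B')$ has at most $(1-\delta)p$ elements.
From $H^\top\lambda^B=0$ and Lemma~\ref{lem:sub}\,(i) and (ii) we get $c\norm{\lambda^B_J}\le C\norm{\lambda^B_{B\setminus B'}}$.
Hence
\[
  \norm{\lambda^B-\lambda^{B'}}\ \ge\ \norm{\lambda^B_{B\setminus B'}}\ \ge\ c\enspace.
\]
Split the family into exponentially many groups of exponential size.
To each group apply Proposition~\ref{prp:dense}, with target $U=0$ and the Gaussian matrix whose columns are the $g_i$; this matrix is independent of $H$.
By Markov's inequality, with probability $1-O(s^{-2})$ at least half of the groups contain a set $B$ with $\norm{\sum_i\lambda^B_ig_i}\le\epsilon$.
We keep only these sets.
There are still $e^{cd}$ of them, and they satisfy
\begin{equation}\label{eq:tube}
  \norm{e_B}\le d^7\epsilon\,,\qquad\text{where }e_B:=\Gamma_0+\sum_{i\in B}\mu_i\Gamma_i\enspace.
\end{equation}

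\emph{Step 3: the fresh directions.}
Let $T_B$ be a linear isometry from $\RR^k$ onto $\ker\Gamma_B$.
The product $\ip{y_i}{T_B\zeta}$ vanishes for $i\in B$, and it equals $\ip{y_i}{(T_B-T_{B'})\zeta}$ for $i\in B'$.
Since $\abs{B\cup B'}\ge(1+\delta)d$, Lemma~\ref{lem:sub}\,(i) and (iii), with $t=0$, show that the matrices $T_B$ are $c$-separated.
They are independent of $G$.
By Proposition~\ref{prp:dense}, with probability $1-O(s^{-2})$, for the matrix $A$ of every small system in $k$ variables there is $B$ with $\norm{GT_B-2^{-s}A}_F\le\epsilon$.
Put $T=T_B$, and define $Q$ by
\begin{equation}\label{eq:Q}
  2^sGx\le b\,,\qquad \tau^{-1}\mu_i\ip{\Gamma_i}{x}\le0\quad(i\in B)\,,\qquad\tau^{-1}\ip{\Gamma_0}{x}\le1\enspace.
\end{equation}
The rows of this system have lengths in $[1,1/\epsilon]$.

\emph{Step 4: the shape of $Q$.}
For $u\in\RR^B$ let $Wu=\bigl(0,H_B^{-1}(u_i/\mu_i)_{i\in B}\bigr)$.
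Then $\norm W\le d^{12}$ and $\mu_i\ip{\Gamma_i}{Wu}=u_i$.
So $x=T\zeta-\tau Wu$ is an invertible change of coordinates.
It turns \eqref{eq:Q} into
\[
  2^sGT\zeta-2^s\tau GWu\le b\,,\qquad u\ge0\,,\qquad\sum_{i\in B}u_i+\tau^{-1}\ip{e_B}{T\zeta-\tau Wu}\le1\enspace.
\]
By \eqref{eq:tube} and the choice of $B$, the coefficients differ from those of $P\times\Delta_p$ by at most $2^sd^{O(1)}\tau\le\epsilon^{1/3}/2$.
Rounding to $d$ binary places adds only $O(\sqrt d\,2^{-d}/\epsilon)$.
So Lemma~\ref{lem:stable} applies, and it gives the combinatorial type.
A vertex corresponding to $v$ is at distance at most $\epsilon^{1/4}+2\tau d^{12}\le2^{-s}$ from $Tv$.
\end{proof}

\begin{rem}
By Wendel's theorem \cite{Wen}, the set $Y$ lies in a closed hemisphere with probability $2^{1-m}\sum_{j<d}\binom{m-1}{j}$.
For $m\le(2-\eta)d$ this tends to one, and then no $D_Y(X)$ is bounded.
So the threshold for universality coincides with the threshold for boundedness.
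\end{rem}

\section{Vertex Barycenters}
\label{sec:barycenters}

The \emph{vertex barycenter} of a polytope is the average of its vertices.
Our proofs do not say how to find the basis $B$ efficiently.
To obtain a lower bound all the same, we encode every instance of a given size with one and the same matrix.

\subsection{One polytope for all formulas}
By a \emph{formula} we mean a conjunction of clauses, each with three literals on distinct variables among $x_1,\dots,x_N$.

\begin{lmm}\label{lem:gadget}
There is a polytope $P_N$, with a face $P_\Phi$ for each formula $\Phi$, such that the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] $P_N$ has a nondegenerate integer system of coding length $N^{O(1)}$.
So has $P_\Phi$, after deleting some constant coordinates, and its matrix does not depend on $\Phi$.
Its right hand side, and the inequalities of $P_N$ which are tight on $P_\Phi$, can be computed from $\Phi$ in polynomial time.
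\item[(ii)] $P_\Phi$ has diameter $1+o(1)$.
\item[(iii)] The first coordinate of the vertex barycenter of $P_\Phi$ is $1+o(1)$ if $\Phi$ is satisfiable, and $o(1)$ otherwise.
\end{enumerate}
\end{lmm}

\begin{proof}
Take variables $t,x_1,\dots,x_N$, and a \emph{switch} $\sigma_E$ for each of the $8\binom N3$ possible clauses $E$, all confined to $[0,1]$.
Read the literals as $x_i$ and $1-x_i$, and require that the literals of $E$ sum to at least $t-2\sigma_E$.
For an affine function $\psi$ of $(t,x)$, a \emph{block} consists of two new variables $u,v$ with the constraints
\[
  u\ge0\,,\qquad v\ge0\,,\qquad u+v\le1\,,\qquad u\le1-\psi(t,x)\enspace.
\]
Add $2N^2$ blocks for each of the functions $x_i-\frac45$, $\frac15-x_i$ and $t-1+\frac1N$, and $N^2$ blocks for $\frac1N-t$.
Let $h$ be the number of blocks, and let $r=O(N^3)$ be the number of inequalities.

Now relax the $j$-th inequality by $\rho^j$, for a suitable $\rho=2^{-N^{O(1)}}\le N^{-2}$.
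This is the usual lexicographic perturbation, and it makes the system nondegenerate.
Indeed, a linear dependence among tight rows would make $\rho$ a root of a nonzero polynomial whose integer coefficients have polynomially many bits.
Call the resulting polytope $P_N$.
Its face $P_\Phi$ is obtained by setting $\sigma_E$ to its lower bound if $E$ occurs in $\Phi$, and to its upper bound otherwise.

Project $P_\Phi$ to the coordinates $(t,x)$.
Each fiber is a product of $h$ polygons, one for each block.
This polygon is a quadrilateral if $\psi$ exceeds a threshold of absolute value at most $2\rho$, and a triangle otherwise.
Define the \emph{score} of $(t,x)$ as the number of quadrilaterals divided by $N^2$.
A fiber with score $a$ has
\[
  V(a)=3^h(4/3)^{aN^2}
\]
vertices.
Each $x_i$ contributes at most $2$ to the score.

Suppose that $\Phi$ is satisfiable.
A satisfying assignment with $t=1-\frac1{2N}$ has score $a^*=2N+2$.
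In this case call a point \emph{wrong} if $t<1-\frac2N$.
Wrong points have score at most $a^*-1$.

Suppose that $\Phi$ is unsatisfiable.
The point with $t=0$ and all $x_i=\frac1{10}$ has score $a^*=2N+1$.
In this case call a point \emph{wrong} if $t>\frac2N$.
If $t$ contributes to the score of a wrong point, then $t>\frac9{10}$, and some $x_i$ contributes nothing.
For otherwise every $x_i$ is within $\frac15+2\rho$ of $0$ or $1$, and a clause violated by the rounded assignment has literal sum at most $\frac35+6\rho<t-\rho$.
So again wrong points have score at most $a^*-1$.

In the space of $(t,x)$ consider the arrangement formed by the constraints outside the blocks and by the $h$ threshold hyperplanes.
On each of its relatively open cells the vertices of the fiber depend affinely on $(t,x)$.
So a vertex of $P_\Phi$ is a vertex of the fiber over a vertex of the arrangement.
Hence $P_\Phi$ has at most $r^{N+1}V(a^*-1)$ wrong vertices.

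Conversely, the fiber over the point of score $a^*$ named above yields $V(a^*)$ different sets of $2h$ block inequalities which are tight together.
Each of these sets is tight at some vertex of $P_\Phi$.
A vertex has exactly $2h+N+1$ tight inequalities, so it accounts for at most $r^{N+1}$ such sets.
Thus there are at least $V(a^*)/r^{N+1}$ vertices, and the fraction of wrong ones is at most
\[
  r^{2N+2}(3/4)^{N^2}=o(1)\enspace.
\]
This proves (iii).
Finally, scale all coordinates except $t$ by $1/(Nr)$, and clear denominators by a factor independent of $\Phi$.
This gives (i).
It also gives (ii), because $x=(\frac12,\dots,\frac12)$ admits every $t\in[0,1]$.
\end{proof}

\subsection{The lower bound}
We state the result for Boolean circuits of polynomial size.
These may depend on the directions in an arbitrary way, which models unlimited preprocessing.

\begin{crl}\label{cor:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $0<\gamma<\frac12$.
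For each large $d$ let $Y_d$ be a set of $m=d^{O(1)}$ directions in $\RR^d$.
\begin{enumerate}
\item[(a)] Suppose that each $Y_d$ has the property in Theorem~\ref{thm:descriptors}, and round it to $d$ binary places.
Then no circuits of polynomial size compute, for all large $d$ and all sets $X$ of at most $m$ rational points, a point within $(\frac12-\gamma)\diam D_{Y_d}(X)$ of the vertex barycenter of $D_{Y_d}(X)$.
\item[(b)] Suppose that each $Y_d$ has the property in Theorem~\ref{thm:faces}.
Then no circuits of polynomial size compute, for all large $d$ and all faces $F$ of $Z(Y_d)$ with $\diam F\ge2^{-d}$, a point within $(\frac12-\gamma)\diam F$ of the vertex barycenter of $F$.
Here $F$ is given by a set of inequalities to be made tight.
\end{enumerate}
\end{crl}

\begin{proof}
We turn such circuits into circuits of polynomial size for 3-SAT.
Given $N$, choose $d=N^{O(1)}$ so large that the systems in Lemma~\ref{lem:gadget} are small.

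For (a), apply Theorem~\ref{thm:descriptors} to the common matrix of the polytopes $P_\Phi$.
Store the rounded directions, the rounded matrix $A'$, and the vector $Te_1$ to $d$ binary places.
On input $\Phi$, compute $b$, and obtain $X$ by solving $m$ rational linear programs over $A'x\le(b,0,\dots,0,1)$.
Then $D_{Y_d}(X)$ has diameter $1+o(1)$.
Every vertex of $P_\Phi$ corresponds to the same number of its vertices.
So its vertex barycenter is within $2^{-s}$ of the image under $T$ of the vertex barycenter of $P_\Phi$.
By Lemma~\ref{lem:gadget}\,(iii), the approximation $\tilde x$ satisfies $\ip{Te_1}{\tilde x}\ge\frac12+\gamma-o(1)$ if $\Phi$ is satisfiable, and $\ip{Te_1}{\tilde x}\le\frac12-\gamma+o(1)$ otherwise.

For (b), apply Theorem~\ref{thm:faces} to $P_N$.
Store the inequalities which define the face $o+\tau TP'$ and each of its facets, as well as $o$, $\tau$ and $Te_1$ to $d$ binary places.
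On input $\Phi$, list the inequalities which define the face $F$ corresponding to $P_\Phi$.
Its diameter is $(1+o(1))\tau\ge2^{-d}$.
As before, comparing $\ip{Te_1}{\tilde x-o}$ with $\tau/2$ decides satisfiability.
\end{proof}

In particular, under the same assumption and for $(2+\eta)d\le m\le d^{O(1)}$, no polynomial time algorithm solves the problem in (a) for all data on a fixed positive fraction of the direction sets.
The proof uses only one linear functional of the barycenter.
For that task the constant $\frac12$ is optimal, since two linear programs give the midpoint of the range of the functional.

\begin{rem}
The estimator of \cite{JKR} averages the optimal vertices for random objectives.
On the descriptors in the proof of (a) it fails without any complexity assumption.
By the scaling in Lemma~\ref{lem:gadget}, a Gaussian objective $z$ equals $\ip{z}{Te_1}\,t+o(1)$ on the whole descriptor, with high probability.
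So the optimal vertex has $t$ near $0$ or near $1$, each with probability $\frac12-o(1)$.
Its expectation therefore misses the vertex barycenter by $\frac12-o(1)$ times the diameter.
\end{rem}

\section{Conclusion and Outlook}

Random facet normals do not by themselves make a polytope easy.
In high dimensions, slightly more than $2d$ of them suffice to imitate every small simple polytope.
In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the barycenter approximation of \cite{JKR} cannot be extended to arbitrary data with a running time polynomial in the dimension.
Our statements are asymptotic in $d$.
They do not conflict with the results of \cite{JKR} in fixed dimension, and they say nothing about the experiments reported there.

Several questions remain.
We made no attempt to optimize the exponent $1/14$.
We also do not know whether the restriction $m=O(d)$ in Theorem~\ref{thm:faces} can be removed.
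Finally, the data in Corollary~\ref{cor:hard}\,(a) are chosen after the directions, which is the relevant order when directions are drawn once and then reused.
Part (b) has no such dependence, but it concerns faces.
It is open whether the vertex barycenter of the whole descriptor is hard to approximate when the data are fixed before the directions are drawn.

\end{document}
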